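\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cw}{\underline{C}}
\newcommand{\tow}{\operatorname{tow}}

\title{On the Worst-Case Capacity of\\ Noisy Duplication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy duplication channel repeats each input an i.i.d. number of times and passes the copies through memoryless noise. We ask how small its capacity per input can be made by a duration law of mean at most $\mu$. For the binary symmetric channel with crossover probability in $(0,1/2)$, the answer is $\exp(-\Theta(\log^*\mu))$ as $\mu\to\infty$, where $\log^*$ is the iterated logarithm. The same holds for the Gaussian nanopore channel if two homopolymers have different levels. One explicit law of infinite mean gives both channels zero capacity, although no input is ever deleted. We also classify all discrete memoryless noise of positive capacity, for unconstrained inputs. If two inputs have incomparable output supports, the capacity is bounded away from zero over all duration laws. Otherwise the supports form a chain of $k$ sets, and minus the logarithm of the worst-case capacity has the order of the $(k-1)$-fold logarithm of $\log^*\mu$.
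\end{abstract}

\section{Introduction}
A nanopore sequencer holds each state of a DNA strand for a random number of samples, and every sample is noisy. McBain, Saunderson and Viterbo \cite{MSV} studied this mechanism in the abstract, with the law of the durations as a parameter. They gave a coding theorem for Markov sources and computed rates for the binary symmetric channel (BSC) under Bernoulli and geometric laws. Their curves show two competing effects: duplications blur the timing, but they also give the receiver more looks at each input. This paper asks how much harm the \emph{worst} duration law can do. In particular, can duplications make a useful memoryless channel useless?

Without noise they cannot: over $q\ge3$ letters, words with no equal neighbours carry $\log(q-1)$ per input under every law. Much finer results for noiseless sticky channels appear in \cite{Mitz,CR,Kov}. Bouette et al. \cite{BPCR} found the worst law of a given mean, which is geometric, in a different model that lengthens whole runs and has no substitutions. With noise, the general lower bounds subtract either the entropy of a duration \cite[Thm.~IV.1]{RW} or a noise penalty for each output sample \cite{RD}. For the BSC, both become vacuous in the worst case once the mean is large. The recent bounds of \cite{MV} concern geometric durations. We know of no earlier result that decides whether the worst-case capacity tends to zero. We show that it does so exactly when the noise laws are totally ordered by absolute continuity, and we find the order of its logarithm in every such case.

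\subsection{Noisy duplication channel}
The inputs, which we call states or letters, lie in a finite set $\Omega$ of size $q$. The durations $K_1,K_2,\ldots$ are i.i.d. copies of a positive integer $K$, independent of the input, and $T_m=K_1+\cdots+K_m$. Input $S_\ell$ produces the samples $Y_t$ with $T_{\ell-1}<t\le T_\ell$, drawn independently from a law $W_{S_\ell}$ on a standard Borel space. The receiver sees only $Y_1^{T_m}$. Let $C(W,K)$ be the operational capacity in nats per input, when both ends know $W$ and the law of $K$. All input words are allowed unless we say otherwise.

Write $b\preceq a$ if $W_b\ll W_a$. For a discrete memoryless channel (DMC) this is inclusion of supports. We assume throughout that the $W_a$ are not all equal and that
\begin{equation}\label{eq:chi}
\chi=\max_{b\preceq a}\int\Big(\frac{dW_b}{dW_a}\Big)^2dW_a<\infty .
\end{equation}
Condition \eqref{eq:chi} holds for finite output alphabets and for additive Gaussian noise.

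\begin{definition}[Nested noise]
The noise is \emph{nested} if any two letters are comparable under $\preceq$. Its \emph{classes} are the equivalence classes of letters with mutually absolutely continuous laws. Their number is denoted by $k$.
\end{definition}

\subsection{Worst-case capacity}
For $\mu\ge1$, define
\begin{equation}
\Cw(\mu)=\inf\{C(W,K):\E[K]\le\mu\}.
\end{equation}
Let $\tow(0)=1$, $\tow(j+1)=e^{\tow(j)}$ and $\log^*\mu=\min\{j:\tow(j)\ge\mu\}$. We write $\log^{(i)}$ for the $i$-fold natural logarithm, with $\log^{(0)}x=x$. Constants, and the meaning of ``large'', may depend on $W$ and on any input constraint, but never on $\mu$ or $K$.

We will use the standard bound given by genie-aided markers, a device also used in \cite{MSV}. It needs no moment assumption.

\begin{lemma}\label{lem:marker}
$C(W,K)\le\frac1n\max I(S_1^n;Y_1^{T_n})$ for every $n$, where the maximum is over input laws.
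\end{lemma}
\begin{proof}
Revealing $T_n,T_{2n},\ldots$ to the receiver gives a memoryless channel with input alphabet $\Omega^n$. Apply the weak converse to it.
\end{proof}

\section{Capacity bounds}

\subsection{A duration law that destroys information}
Let $N_0=2$ and $N_{i+1}=2^{N_i^3}$. Draw an integer $J\ge0$ with $\Prob(J\ge i)=2^{-i}$, and then draw $K^*$ uniformly from $\{1,\ldots,N_J\}$.

\begin{theorem}[Converse]\label{thm:conv}
If $W$ is nested, then $C(W,K^*)=0$. If it has $k$ classes, there is $c>0$ such that, for all large $\mu$, some law supported in $[1,\mu]$ satisfies
\begin{equation}
C(W,K)\le\exp\big(-c\log^{(k-1)}\log^*\mu\big).
\end{equation}
For $k=1$, the constant $c$ can be chosen to depend only on $q$.
\end{theorem}

Appendix~\ref{app:conv} contains the proof, which has three steps.
\begin{itemize}
\item \textbf{Hide a word:} A word lying between two enormously long copies of a letter $a$ cannot be told apart from more copies of $a$, provided its letters are $\preceq a$. The noise forges such words anyway. This is the phenomenon behind the frame synchronisation threshold of \cite{CTW,TCW}, where the role of absolute continuity is also known.
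\item \textbf{Repeat at every scale:} The encoder does not know which inputs will be long. For $k=1$, each scale of durations hides a fixed share of what remains, whatever the codeword. A mean of $\mu$ leaves room for about $\log^*\mu$ scales.
\item \textbf{Induct on the classes:} Letters of the top class survive only where they are sparse. In the gaps between them the argument restarts with one class fewer.
\end{itemize}

\subsection{Achievable rates for every duration law}
\begin{theorem}[Achievability]\label{thm:ach}
\leavevmode
\begin{enumerate}
\item[(a)] If $W$ is not nested, there is $c>0$ with $C(W,K)\ge c$ for every duration law, of finite or infinite mean.
\item[(b)] For every $W$ and all large $\mu$,
\begin{equation}
\Cw(\mu)\ge\exp(-167\log^*\mu).
\end{equation}
This remains true when inputs must be walks in a directed graph on $\Omega$, provided two states $a,b$ with $W_a\ne W_b$ have self-loops and are reachable from each other.
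\item[(c)] If $W$ is nested with $k\ge2$ classes, there is $c>0$ such that, for all large $\mu$,
\begin{equation}
\Cw(\mu)\ge c\big/\log^{(k-2)}\log^*\mu .
\end{equation}
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:ach}, is a direct random coding argument. The decoder never estimates the durations, and it may discard almost all of the output.
\begin{itemize}
\item \textbf{Reject forgeries:} The decoder keeps an output time only if the signal around it looks non-constant in $1+\log^*\mu$ windows, each exponentially longer than the last. On average this leaves a bounded number of candidates per input run.
\item \textbf{Keep enough true positions:} Each frame of the codeword has a marked position, its anchor. In (b), the two sides of an anchor are i.i.d., and Cauchy--Schwarz shows that it passes all tests with probability at least $2^{-\log^*\mu-2}$. In (a) and (c), outputs that some letters cannot produce raise this to a constant.
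\item \textbf{Read and match:} Blocks of geometrically growing length after the anchor can be read at fixed offsets under any duration law. They carry more information than it costs to match candidates with frames. The matching is in the spirit of subsequence decoding for deletions \cite{DG}.
\end{itemize}

\section{Classification of the noise}
The two bounds agree up to the constant in the exponent.

\begin{theorem}\label{thm:main}
Let the inputs be unconstrained, let the $W_a$ be not all equal, and assume \eqref{eq:chi}. Some duration law gives zero capacity if and only if $W$ is nested. If $W$ is not nested, then $\Cw(\mu)=\Theta(1)$. If it is nested with $k$ classes, then
\begin{equation}
\log\frac1{\Cw(\mu)}=\Theta\big(\log^{(k-1)}\log^*\mu\big),\qquad\mu\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:conv}, the bound $C\le\log q$, and Theorem~\ref{thm:ach}, using (b) for $k=1$ and (c) for $k\ge2$.
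\end{proof}

\subsection{BSC with arbitrary duplications}
A BSC with crossover probability $0<p<1/2$ has one class. Hence, for $\mu\ge\mu_0(p)$,
\begin{equation}
e^{-167\log^*\mu}\le\Cw(\mu)\le e^{-c\log^*\mu},
\end{equation}
where $c>0$ does not depend on $p$. At $p=0$ the noise is not nested. The capacity under $K^*$ is therefore positive at $p=0$ and zero for every $p\in(0,1/2)$.

\subsection{Erasure and Z-channel noise}
The two inputs of a binary erasure channel with erasure probability below one have incomparable supports. Its capacity is thus bounded away from zero over all duration laws. A Z-channel with crossover probability in $(0,1)$ has two classes, so $\Cw(\mu)=(\log^*\mu)^{-\Theta(1)}$. The three standard binary channels fall into three different regimes.

\subsection{Nanopore channel}
Here the inputs are walks in a de Bruijn graph, and $W_s$ is Gaussian with mean $f(s)$ and a fixed positive variance \cite{MV}. There is one class, and Theorem~\ref{thm:conv} applies because constraints can only reduce capacity. Homopolymer states have self-loops. If two of them have different levels, Theorem~\ref{thm:ach}(b) also applies, and $\Cw(\mu)=\exp(-\Theta(\log^*\mu))$.

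\section{Conclusion}
Duplications can destroy the capacity of a DMC exactly when its output supports are nested. Under a mean constraint they do so extremely slowly, at a speed set by the iterated logarithm and the number of distinct supports. Our constants are far too crude to give useful rates at practical values of $\mu$, and the sharp constant in the exponent remains open. The converse also bounds the Markov-constrained capacity of \cite{MSV}. Our codes use long frames, however, and we do not know whether Markov sources of fixed order attain the same worst-case behaviour.

\appendices

\section{Preliminary lemmas}

\begin{lemma}[Hiding]\label{lem:hide}
Let $z\in\Omega^\ell$ have all its letters $\preceq a$. Let $K',K''$ be independent and uniform on $\{1,\ldots,N'\}$ and $\{1,\ldots,N''\}$, where $N',N''\ge N$. The outputs of the memoryless channel $W$ on $a^{K'}za^{K''}$ and on $a^{K'+\ell+K''}$ are within $(\ell\chi^\ell/N)^{1/2}$ in total variation.
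\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. Given $K'+K''=m$, the variable $K'$ is uniform on some $r_m$ consecutive integers $u$. The likelihood ratio is then the average over these $u$ of
\[
R_u=\prod_{t=1}^{\ell}\frac{dW_{z_t}}{dW_a}(Y_{u+t}).
\]
Under the constant input, $\E[R_u]=1$ and $\E[R_u^2]\le\chi^\ell$, and $R_u,R_v$ are independent if $|u-v|\ge\ell$. So the average has variance at most $2\ell\chi^\ell/r_m$, and the conditional distance is at most $\frac12(2\ell\chi^\ell/r_m)^{1/2}$. The value $m$ has probability $r_m/(N'N'')$, whence
\[
\E[1/r_{K'+K''}]=\frac{N'+N''-1}{N'N''}\le\frac2N .
\]
Jensen's inequality completes the proof.
\end{proof}

The number of inputs needed to produce $s$ samples is measured by
\[
\nu(s)=s/\E[\min(K,s)],
\]
a quantity familiar from renewal theory \cite{Erickson}. It is nondecreasing and unbounded, $\nu(1)=1$, and $\nu(s)/s$ is nonincreasing. Let $\sigma(m)$ be the least positive integer $s$ with $\nu(s)\ge m$. For $m\ge1$ these properties give
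\begin{equation}\label{eq:sigma}
\sigma(m)\ge m,\qquad m\le\nu(\sigma(m))\le2m .
\end{equation}

\begin{lemma}\label{lem:renew}
Let $s,m$ be positive integers and $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] $\Prob(T_m\ge\alpha s)\le m/(\alpha\nu(s))$ and $\Prob(T_m\le s)\le2\nu(s)/m$.
\item[(ii)] Let $\mathcal D$ be a set of input indices, independent of the durations, with $\E|\mathcal D\cap[1,n]|\le\tau+\delta n$ for all $n$. The expected fraction of the first $s$ samples produced by $\mathcal D$ is at most $\tau/\nu(s)+\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $T'_m=\sum_{\ell\le m}\min(K_\ell,s)$. If $T_m\ge\alpha s$ then $T'_m\ge\alpha s$, so Markov's inequality gives the first bound. At the first index $n$ with $T'_n>s$ we have $T'_n\le2s$. By Wald's identity this index has mean at most $2\nu(s)$, and it exceeds $m$ if $T_m\le s$.

(ii) Input $\ell$ produces on average $g_\ell=\E\min(K_\ell,(s-T_{\ell-1})^+)$ of the first $s$ samples. The $g_\ell$ are nonincreasing, sum to $s$, and start at $g_1=s/\nu(s)$. Summation by parts gives
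\[
\E\sum_{\ell\in\mathcal D}g_\ell\le\sum_n(g_n-g_{n+1})(\tau+\delta n)=\tau g_1+\delta s.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

\textbf{Traps.} Let $Q=2^w$ be the least power of two with $Q\ge2q+1$. Let $J_\ell$ be the variable $J$ used to draw $K_\ell$, and call $\lfloor J_\ell/w\rfloor$ the \emph{rank} of position $\ell$. The ranks are i.i.d., and each is at least $j$ with probability $Q^{-j}$. A \emph{$j$-cell} is an interval $((i-1)Q^j,iQ^j]$. Its children are the $Q$ cells of order $j-1$ that it contains.

Fix integers $D>d\ge1$ and an input word $x$ of length $Q^D$. For $d<j\le D$, a \emph{trap of order $j$} is an interval $[u,v]$, $u<v$, in a $j$-cell such that
\begin{itemize}
\item $u$ and $v$ have rank $j$, and all other positions of the cell have smaller rank;
\item $x_u=x_v$, and $x_\ell\preceq x_u$ for $u<\ell<v$.
\end{itemize}
A position is \emph{exposed} if it is not strictly inside any trap. The cell of a trap contains no end of a trap of higher order. So any two traps are disjoint, or one lies strictly inside the other. In particular, maximal traps are disjoint and their ends are exposed.

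\begin{lemma}\label{lem:prune}
Suppose that every letter of $x$ is in or below the class $\mathcal A$, and let $0<\beta\le1$. The expected fraction of positions that are exposed and carry a letter of $\mathcal A$ is at most
\begin{equation}
q\beta+2\exp\Big(-\frac{\beta^2(D-d)}{32Q^3}\Big).
\end{equation}
If all letters of $x$ are in $\mathcal A$ and $\beta=1/q$, the term $q\beta$ can be omitted.
\end{lemma}
\begin{proof}
Consider cells of orders $d,\ldots,D$. Call a cell \emph{dense} if some letter of $\mathcal A$ fills at least a fraction $\beta$ of it. Call a $j$-cell \emph{live} if it and all cells containing it are dense, and it is not strictly inside a trap of order above $j$. The maximal non-dense cells are disjoint, so together they hold at most $q\beta Q^D$ letters of $\mathcal A$. In the last case of the lemma there are no such cells. Every other exposed position lies in a live $d$-cell.

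Let $A_j$ be the number of live $j$-cells, and $V_j$ the number of positions of rank above $j$ in them. Condition on the locations and values of all ranks above $j$; this determines the live $j$-cells and $V_j$. The remaining positions have rank $j$ independently, with a probability $\pi\in[Q^{-j}/2,Q^{-j}]$.

At least $A_j-V_j$ live $j$-cells contain no rank above $j$. Take one of them. If it has a non-dense child, that child is not live. Otherwise, two of the children numbered $1,3,\ldots,2q+1$ are dense for the same letter $a\in\mathcal A$. With probability at least
\[
(\beta Q^{j-1}\pi)^2(1-\pi)^{Q^j}\ge\frac{\beta^2}{16Q^2}=:2\gamma,
\]
the cell has exactly two positions of rank $j$, one in each of these children and both carrying $a$. They form a trap with a whole child strictly inside, and that child is not live.

Live cells have live parents. Hence, conditionally,
\begin{align*}
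\E[A_{j-1}]&\le QA_j-2\gamma(A_j-V_j),\\
\E[V_{j-1}]&\le V_j+A_j .
\end{align*}
Since $Q-\gamma\ge3$, it follows that
\[
\E[A_{j-1}+\gamma V_{j-1}]\le(Q-\gamma)\E[A_j+\gamma V_j].
\]
Now $\E[A_D+\gamma V_D]\le2$. So the live $d$-cells cover an expected fraction at most $2(1-\gamma/Q)^{D-d}$ of the word.
\end{proof}

\textbf{Induction on the classes.} Let $c_0=1/(32q^2Q^3)$, $D_1=2d$ and $D_{i+1}=Q^{5D_i}$. We claim the following for large $d$. If $x$ has length $Q^{D_i}$ and uses only the lowest $i$ classes, then its expected fraction of exposed positions is at most $\delta_i=2ie^{-c_0d}$.

For $i=1$ this is Lemma~\ref{lem:prune}. To pass from $i$ to $i+1$, split the word into $D_i$-cells. Those with no letter of class $i+1$ contribute at most $\delta_i$, since traps of higher order only remove exposed positions.

Suppose a $D_i$-cell contains both an exposed position and a letter of class $i+1$. Then it contains an exposed letter of that class. Indeed, if the letter is strictly inside a maximal trap, the cell must contain an end of that trap, and the ends are exposed and of class $i+1$. By Lemma~\ref{lem:prune} with $\beta=Q^{-2D_i}$, such cells cover an expected fraction at most
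\[
qQ^{-D_i}+2Q^{D_i}\exp\big(-Q^{D_i}/(64Q^3)\big).
\]
This is below $2e^{-c_0d}$ for large $d$, which proves the claim.

\vspace{2mm}
\textbf{Overwriting the traps.} Let $n=Q^{D_k}$, let $X$ be any random input of length $n$, and let $\mathbf J=(J_1,\ldots,J_n)$. Form $X'$ by overwriting each maximal trap with its end letter. Let $Y$ and $Y'$ be the outputs for $X$ and $X'$, with durations drawn according to $\mathbf J$.

Condition on $(X,\mathbf J)$. Take a maximal trap of order $j$ and put $i=wj$. Its ends have independent uniform durations with ranges at least $N_i$. Its interior produces at most $2^iN_{i-1}\le N_{i-1}^2$ samples. Conditioning also on the interior durations, Lemma~\ref{lem:hide} shows that overwriting changes the output law of the trap by at most
\[
\big((2\chi)^{N_{i-1}^2}\,2^{-N_{i-1}^3}\big)^{1/2}\le N_i^{-1/4}\le N_d^{-1/4}
\]
for large $d$. The maximal traps and the remaining positions have conditionally independent outputs. We can therefore couple $Y$ and $Y'$ so that
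\[
\Prob(Y\ne Y')\le nN_d^{-1/4}\le1/n .
\]
The last step holds for large $d$ because $N_d\ge\tow(d)$, whereas $n$ is obtained from $d$ by a bounded number of exponentiations.

Giving the receiver $\mathbf J$, $Y'$ and the indicator of $Y\ne Y'$ yields
\begin{align*}
I(X;Y)&\le I(X;Y'|\mathbf J)+\log2+\Prob(Y\ne Y')\,n\log q\\
&\le H(X')+\log(2q).
\end{align*}
A position $\ell$ with $X'_\ell\ne X'_{\ell-1}$ is exposed. By the chain rule and concavity of the binary entropy $h$,
\[
H(X')\le\log q+n\big(h(\delta_k)+\delta_k\log q\big).
\]
Lemma~\ref{lem:marker} now gives $C(W,K^*)\le e^{-c_0d/2}$ for all large $d$. Hence $C(W,K^*)=0$.

\vspace{2mm}
\textbf{Truncation.} For a given $d$, the argument is unchanged if $J$ is replaced by $\min(J,w(D_k+1))$. Induction gives $4N_i^3\le\tow(i+3)$. So the truncated law is supported in $[1,\mu]$ whenever $w(D_k+1)+3<\log^*\mu$. Since $\log^{(k-1)}(w(D_k+1)+3)=O(d)$, this allows $d\ge c'\log^{(k-1)}\log^*\mu$ for large $\mu$ and a constant $c'>0$. For $k=1$ we can take $c'=1/(3w)$. \hfill$\square$

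\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}

We first set up a code and a decoder common to all three parts. Each part will choose two letters $a,b$ with $W_a\ne W_b$ and an integer $\tau\ge1$. Take a set $E$ with $2\theta=W_a(E)-W_b(E)>0$, and put
\[
U_t=\mathbf 1_E(Y_t)-\tfrac12\big(W_a(E)+W_b(E)\big).
\]
Then $|U_t|\le1$, and its mean is $\theta$ under $a$ and $-\theta$ under $b$.

Each part will also choose a \emph{test}, which accepts or rejects a window of $2s$ samples, and a constant $\kappa>0$. For all large $s$, the test must accept with probability at most $e^{-\kappa s}$ when the whole window comes from any one letter used by the code. The integer $M$ below is always at least a large constant $M_0\ge\tau$, which depends only on these choices.

\vspace{2mm}
\textbf{Payloads.} Let $R=1000$, $m_0=\lceil M/\theta\rceil$ and $m_i=m_0R^{2i}$. A \emph{payload} consists of $B$ blocks of lengths $m_1,\ldots,m_B$. The \emph{core} of a block is the block without its first and last $\tau$ positions. Core $i$ is filled with $a$ or $b$ according as an independent fair coin $\epsilon_i$ is $+1$ or $-1$.

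Put $t_i=\sigma(m_0R^{2i-1})$ and count samples from the start of the payload. At most $2m_0R^{2i-2}$ inputs precede core $i$, and at least $m_i/2$ inputs have been sent by its end. Also $\nu(2t_i)\le4m_0R^{2i-1}$ by \eqref{eq:sigma}. So Lemma~\ref{lem:renew}(i) shows that all samples in $(t_i,2t_i]$ come from core $i$, except with probability $2/R+16/R$.

Call the payload \emph{aligned} if this happens for at least $3B/4$ indices. Alignment depends only on the durations, and by Markov's inequality it has probability at least $1-72/R>0.9$. Call the payload \emph{readable} if it is aligned and each of those indices satisfies
\begin{equation}\label{eq:read}
\epsilon_i\sum_{t_i<t\le2t_i}U_t\ge\theta t_i/2 .
\end{equation}
Given the inputs and any aligned durations, Hoeffding's inequality shows that it is readable with probability at least $1-\sum_ie^{-\theta^2t_i/8}\ge0.9$.

\vspace{2mm}
\textbf{Frames and scales.} The source is a two-sided sequence of \emph{frames} of $F$ inputs. Frames have i.i.d. random seeds, and each frame is a fixed function of its own seed and those of its two neighbours. Each frame splits into at most $r$ constant pieces. It contains a payload at a fixed place, whose coins are part of its seed. The output time just before the first sample of this payload is the \emph{anchor} of the frame.

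Let $L=\log^*\mu$, $s_0=\sigma(M)$ and $s_{j+1}=\lceil e^{\kappa s_j/2}\rceil$. Since $s_0\ge M_0$ is large, the numbers $v_j=\kappa s_j/4$ satisfy $v_0\ge1$ and $v_{j+1}\ge e^{v_j}$. Thus $v_L\ge\mu$ and $s_L\ge M$, and we have
\begin{equation}\label{eq:scales}
e^{\kappa s_L}\ge\mu^2e^{\kappa M/2},\qquad\sum_je^{-\kappa s_j/2}\le\frac1{30}.
\end{equation}
A time $t$ \emph{passes} if the test accepts $(t-s_j,t+s_j]$ for every $0\le j\le L$. An anchor is a \emph{hit} if it passes and its payload is readable.

\begin{lemma}\label{lem:anchor}
Suppose that $\E[K]\le\mu$, that an anchor is a hit with probability at least $\rho>0$, and that
\begin{equation}\label{eq:cond}
F\le\mu e^{\kappa M/2},\qquad e^{B/8}\ge1100\,r/\rho^2 .
\end{equation}
Then $C(W,K)\ge\rho/F$. If the test almost surely rejects constant windows, the same holds with $L=0$ and without the conditions on $\E[K]$ and $F$.
\end{lemma}
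\begin{proof}
Draw each codeword as $n$ consecutive frames of an independent copy of the source. Among times whose windows lie in the received word, the decoder selects a maximal set of passing times at mutual distances at least $s_0$. These are the \emph{candidates}.

We first count them. Consider the output of one constant piece. The times in it whose window of radius $s_0$ does not fit inside it form two intervals, each holding at most one candidate. For any other time, let $j\le L$ be the largest index whose window fits, and call the time a \emph{false alarm} if that window is accepted. For $j<L$, at most $2s_{j+1}$ times in the piece have index $j$. By \eqref{eq:scales} and \eqref{eq:cond}, the expected number of false alarms in a frame is at most
\[
r\sum_{j<L}2s_{j+1}e^{-\kappa s_j}+\mu Fe^{-\kappa s_L}\le2r .
\]
This is the only use of $\mu$, and there are no false alarms if constant windows are always rejected.

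Every input produces a sample, so a hit is determined by a bounded number of nearby frames. The false alarm counts and the hit indicators are therefore stationary and finitely dependent. By the law of large numbers, with probability tending to one there are at most $5rn$ candidates and at least $n'=\lceil\rho n/2\rceil$ hits. This remains true after discarding a bounded number of frames at either end.

Label a candidate $t$ by the signs of the $B$ sums of $U$ over $(t+t_i,t+2t_i]$, treating ties and missing samples arbitrarily. By maximality, each hit has a candidate at distance less than $s_0$. Moreover,
\[
t_i/s_0\ge\nu(t_i)/\nu(s_0)\ge R/(2\theta).
\]
Moving from the hit to its candidate thus changes each sum by at most $2s_0<\theta t_i/2$. By \eqref{eq:read}, the label agrees with the coins of the payload in at least $3B/4$ places. An aligned payload lasts at least $2t_1>2s_0$ samples, so distinct hits give distinct candidates, in the same order.

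The decoder declares an error if there are more than $5rn$ candidates. Otherwise it looks for a unique codeword in which $n'$ frames can be matched, in order, to candidates whose labels agree with their coins in at least $3B/4$ places. The transmitted codeword qualifies with probability tending to one. Any other codeword has coins independent of the output. By Hoeffding's inequality and \eqref{eq:cond}, it qualifies with probability at most
\[
\binom n{n'}\binom{5rn}{n'}e^{-Bn'/8}\le\Big(\frac{20e^2r}{\rho^2e^{B/8}}\Big)^{n'}\le e^{-\rho n}.
\]
Hence all rates below $\rho/F$ are achievable.
\end{proof}

\textbf{Proof of (a).} Take incomparable $a,b$. There are sets $E_a,E_b$ with $W_a(E_a)>0=W_b(E_a)$ and $W_b(E_b)>0=W_a(E_b)$. A frame is $a^\tau b^\tau$ followed by a payload with constant blocks, so $r=B+2$. The test accepts a window that has a sample in $E_a$ and a sample in $E_b$. It almost surely rejects constant windows, so we take $L=0$.

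For large $\tau$, the prefix $a^\tau b^\tau$ produces both kinds of sample with probability at least $0.9$. By Lemma~\ref{lem:renew}(i), it lasts fewer than $s_0$ samples except with probability $2\tau/M\le0.1$. The payload is readable with probability at least $0.81$, so we may take $\rho=1/2$. Lemma~\ref{lem:anchor} applies with $B=110$ and a constant $M$. The resulting $F$ does not depend on $K$.

\vspace{2mm}
\textbf{Proof of (b).} Choose $\tau$ so that each of $a,b$ can be joined to each of $a,b$ by a walk with exactly $2\tau$ intermediate states. The self-loops make this possible. A frame is a mirror-image payload, with block lengths $m_B,\ldots,m_1$, followed by the payload proper. All $2B$ coins are independent. The $2\tau$ positions between consecutive cores form a \emph{joint}, which we fill with such a walk. The source then obeys the constraint, and $r=2B(2\tau+1)$ pieces suffice.

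The test accepts a window of $2s$ samples if
\begin{itemize}
\item the average of $U_t$ has absolute value at most $2\theta/3$, and
\item the average of $U_tU_{t+1}$ over its $s$ disjoint adjacent pairs is at least $3\theta^2/4$.
\end{itemize}
Suppose the window comes from one state, under which $U_t$ has mean $y$. If $|y|\ge3\theta/4$, the first condition requires a deviation of $\theta/12$. Otherwise the second requires a deviation of $3\theta^2/16$. By Hoeffding's inequality, we may take $\kappa=\theta^4/144$.

Now read the input outwards from an anchor. Both sides have the same sequence of block lengths, and their coins and durations are independent copies of one another. Put $\eta=\theta^2/32$. Call a side \emph{good} if its first $B$ blocks are aligned and, for each $j\le L$, joints produce at most $\eta s_j$ of its first $s_j$ samples. At most $\tau+4\tau n/M$ of the first $n$ inputs lie in joints. By Lemma~\ref{lem:renew}(ii) and Markov's inequality, a side is good with probability at least
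\[
0.9-\frac{5\tau(L+1)}{\eta M}\ge0.8,
\]
provided $M\ge50\tau(L+1)/\eta$.

Give each sample the coin of its block. The \emph{pattern} of a side lists, for $0\le j\le L$, the majority coin among its first $s_j$ samples, with ties broken by its first coin. Let $p(z)$ be the probability that a side is good and has pattern $z\in\{\pm1\}^{L+1}$. Goodness depends only on the durations, so flipping all coins gives $p(z)=p(-z)$. By Cauchy--Schwarz, both sides are good and have opposite patterns with probability
\begin{equation}\label{eq:cs}
\sum_zp(z)p(-z)=\sum_zp(z)^2\ge0.64\cdot2^{-L-1}.
\end{equation}

Fix inputs and durations in this event. In each window of radius $s_j$ about the anchor, the coins average to a number in $[-\frac12,\frac12]$, and at most $2\eta s_j$ samples come from joints. So the first test average has mean of absolute value at most $\theta/2+2\eta\le9\theta/16$. A pair that avoids the joints lies in one core, so the second has mean at least $\theta^2-4\eta=7\theta^2/8$. By Hoeffding's inequality, the window is rejected with probability at most $3e^{-\kappa s_j}$. These bounds sum to at most $0.1$ by \eqref{eq:scales}, and the payload is unreadable with probability at most $0.1$. In view of \eqref{eq:cs}, we may take $\rho=2^{-L-2}$.

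Since $e^{12/8}>4$, the second condition in \eqref{eq:cond} holds for $B=12L+B_0$ with a large constant $B_0$. Since $F\le4m_0R^{2B}$, the first then holds for $M=M_1(L+1)$ with a large constant $M_1\ge50\tau/\eta$. Finally,
\[
\log(F/\rho)\le(24\log1000+\log2)L+O(\log L),
\]
which is below $167L$ for large $L$.

\vspace{2mm}
\textbf{Proof of (c).} Use one letter from each class, named $0,1,\ldots,k-1$ in increasing order. For $1\le i<k$, choose $E_i$ with $W_{i-1}(E_i)=0<W_i(E_i)$. Letters below $i$ almost surely produce no sample in $E_i$. There is $\alpha\in(0,1]$ such that $W_l(E_i)\ge\alpha$ for all $l\ge i$.

The test accepts if, for some $i$, the fraction of samples in $E_i$ in the left half of the window lies in $(0,\alpha/2]$. A constant window is accepted with probability at most $ke^{-\alpha^2s/2}$, so we take $\kappa=\alpha^2/4$.

Let $x_1=\lambda$ and $x_{i+1}=2^{x_i}$, where $\lambda$ is the least positive integer for which $x_{k-1}\ge L+1$. Then $\lambda\le L+1$, and $\lambda=O(\log^{(k-2)}L)$ for large $L$. A frame has three parts, in this order:
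\begin{itemize}
\item a \emph{padding} of $G$ zeros;
\item a \emph{flag} of $\tau$ copies of a random letter $I$, where $\Prob(I\ge i)=\beta_i:=\lambda/x_i$ for $1\le i<k$;
\item a payload with constant blocks on the letters $0,1$.
\end{itemize}
The flag and payload form a \emph{group}, whose length we denote by $P$. Put $G=c_2\lambda P$ and $n_i=2^{x_i+c_1}$, where $c_1,c_2$ are integer constants.

Reading leftwards from an anchor, we meet its own flag, then padding 1, group 1, padding 2, group 2, and so on. Let $\mathcal D_i$ be the union of those groups whose flag letter is at least $i$. Consider the following events.
\begin{enumerate}
\item The anchor's own flag produces a sample in $E_1$ and lasts at most $\alpha s_0/4$ samples.
\item For $1\le i\le k-2$, one of the first $n_i$ groups produces a sample in $E_{i+1}$.
\item For $1\le i\le k-2$ and $m\le n_i$, the duration of $\mathcal D_i$ within the first $m$ groups is at most $\alpha/4$ times that of the first $m$ paddings.
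\item For $j\le L$, the set $\mathcal D_{k-1}$ produces at most $\alpha s_j/4$ of the first $s_j$ samples.
\end{enumerate}

These events imply that the anchor passes. Fix $j$, and let $i$ be the largest index such that the left half-window has a sample in $E_i$; it exists by event 1. Such samples come only from the anchor's own flag and from $\mathcal D_i$. The flag accounts for a fraction at most $\alpha/4$, so it suffices to show the same for $\mathcal D_i$. If $i=k-1$, this is event 4. Otherwise, by event 2, the half-window does not extend beyond group $n_i$. If it meets any group, let $m$ be the last. It then contains the first $m$ paddings, and event 3 applies.

We now bound the failure probabilities. By Lemma~\ref{lem:renew}(i), event 1 fails with probability at most $(1-\alpha)^\tau+4\tau/(\alpha M)$. Event 2 fails with probability at most $\sum_ie^{-\alpha\beta_{i+1}n_i}\le k\exp(-\alpha2^{c_1})$. Lemma~\ref{lem:renew}(ii) applies to event 4 because $\E|\mathcal D_{k-1}\cap[1,n]|\le\beta_{k-1}Pn/G$. That event therefore fails with probability at most
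\[
\frac{4(L+1)\beta_{k-1}P}{\alpha G}\le\frac4{\alpha c_2}.
\]

For event 3, fix $i$ and an integer $0\le z\le x_i+c_1$. Let $A$ be the duration of $\mathcal D_i$ within the first $2^{z+1}$ groups, and $A'$ the duration of the first $2^z$ paddings. Given the flag letters, the individual durations are exchangeable, so each has the same expected share of $A+A'$. It follows that
\[
\E\Big[\frac A{A+A'}\Big]\le\frac{2\beta_iP}G .
\]
A violation of event 3 with $2^z\le m<2^{z+1}$ forces $A/(A+A')\ge\alpha/5$. By Markov's inequality and a union bound, event 3 fails with probability at most
\[
\sum_i(x_i+c_1+1)\frac{10\beta_iP}{\alpha G}\le\frac{10k(c_1+2)}{\alpha c_2}.
\]

Choose the constants $\tau$, $c_1$, $c_2$ and $M$, in that order, so that the four bounds sum to at most $0.2$. We may then take $\rho=1/2$, $r=B+2$ and $B=110$. Since $P=O(M)$ and $\lambda\le2\mu$, the frame length $F=(c_2\lambda+1)P$ satisfies \eqref{eq:cond} when the constant $M$ is large enough. Lemma~\ref{lem:anchor} gives $C(W,K)\ge1/(2F)$, and $F=O(\log^{(k-2)}L)$. \hfill$\square$

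\end{document}
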